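\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,times}

\newcommand{\Pc}{\mathcal{P}}
\newcommand{\NP}{\mathcal{NP}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\fr}{frac}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{Asymptotically tight multiplicative and additive approximations of Dodgson scores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a deterministic, polynomial-time scoring rule that approximates the Dodgson score in an election with $m$ candidates to within a factor of $\ln m-\ln\ln m$. At the same time, its additive error is $O(m^{3/2})$, however many voters there are, and its ratio tends to one when the score grows faster than $m\ln m$. The best earlier ratio was the harmonic number $H_{m-1}$, which was known to be optimal only up to a factor of two. We show that, unless $\Pc=\NP$, no polynomial-time algorithm achieves ratio $(1-\eps)\ln m$ for a fixed $\eps>0$, or additive error $o(m^{3/2})$. More generally, we bound the error of our rule by an explicit function of $m$ and the score. Unless $\Pc=\NP$, this bound is optimal up to a constant factor at every efficiently computable scale of the score lying between two fixed positive powers of $m$.
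\end{abstract}

\section{Introduction}
A voting rule turns the rankings submitted by a group of voters into a collective decision. Condorcet asked that the decision go to any candidate who wins a majority against each rival. Since there may be no such candidate, Dodgson's rule elects whoever comes closest. The Dodgson score of a candidate is the least number of swaps of adjacent candidates in the voters' rankings that make it a Condorcet winner, and the lowest score wins. The score is $\NP$-hard to compute~\cite{BTT}, and deciding who wins is complete for parallel access to $\NP$~\cite{HHR}.

For an example, consider these three voters:
\begin{gather*}
a >_1 b >_1 e >_1 c >_1 d >_1 f >_1 g\\
b >_2 d >_2 f >_2 c >_2 a >_2 e >_2 g\\
d >_3 a >_3 g >_3 c >_3 b >_3 e >_3 f.
\end{gather*}
Candidate $c$ needs one more vote against each of $a$, $b$ and $d$. No single ranking supplies all three, and the first swap in each ranking is wasted on a rival that $c$ already beats. So $c$ needs at least five swaps, and three in the first ranking together with two in the second suffice. If votes were divisible, we could instead move $c$ to the top of half of each vote, at a cost of $9/2$. The best fractional solution is easy to compute, and we will determine how much is lost in rounding it.

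Covey and Homan~\cite{CH} showed that a greedy rule approximates the Dodgson score to within a factor of $\ln m+1$, where $m$ is the number of candidates. A guarantee of this kind allows the error to grow in proportion to the score, and hence to the size of the electorate. We show that this can be avoided. For $m\ge3$ let
\[
\Phi(s,m)=\begin{cases}
s\ln(s+1) & \text{if } 0\le s\le m,\\
m\ln m & \text{if } m<s\le m\ln m,\\
\sqrt{sm\ln(em^2/s)} & \text{if } m\ln m<s\le m^2,\\
m^{3/2} & \text{if } s>m^2.
\end{cases}
\]
Given a candidate of Dodgson score $s$, our rule finds in deterministic polynomial time a sequence of at most
\[
\min\bigl\{(\ln m-\ln\ln m)\,s,\ \ s+O(\Phi(s,m))\bigr\}
\]
swaps that makes it a Condorcet winner (Theorems~\ref{t:time} and~\ref{t:main}). In particular, the error is always $O(m^{3/2})$, and for $s>m\ln m$ the ratio is $1+O(\sqrt{m\ln m/s})$.

Assuming $\Pc\ne\NP$, the leading constant in the first bound is optimal (Theorem~\ref{t:ratio}). Under the same assumption, the error term in the second is optimal up to a constant factor in all four ranges, at every efficiently computable scale of $s$ between two fixed positive powers of $m$ (Theorem~\ref{t:additive}).

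The additive bound rests on a feature of elections that general covering problems lack. A rival that our candidate does not yet beat is ranked above it by at least half of the voters. So some one voter can help against half of the unbeaten rivals at once, at a cost below $m$. We can therefore afford to round a fractional solution to one that falls a little short against \emph{every} rival, and repair it afterward.

An additive bound also says more than a ratio about who wins. Our rule orders two candidates as Dodgson's does whenever their scores differ by more than a suitable constant times $m^{3/2}$, no matter how large those scores are.

\subsection*{Related work}
The closest work is that of Caragiannis et al.~\cite{CCF}, which subsumes the Dodgson bound of~\cite{CH}. They give a greedy algorithm and one based on linear programming, each with ratio $H_{m-1}>\ln m$. They also rule out ratio $(1/2-\eps)\ln m$, unless $\NP$ has quasi-polynomial-time algorithms. To our knowledge these were the best bounds for unrestricted elections. We lower the first, double the second, and weaken its hypothesis to $\Pc\ne\NP$. Like theirs, our reductions encode a covering problem and use blocking candidates to set prices. Approximations that are monotonic or homogeneous are studied in~\cite{CKKP}.

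McCabe-Dansted~\cite{McC} shows that the linear relaxation is within $(m-1)!\,(m-1)e$ of the score. Counting the fractional coordinates of a vertex, as Faliszewski et al.~\cite{FMS} do for shift bribery, readily reduces this to $m^2$, and that count is our starting point.

Our improvement of the ratio uses the idea of stopping a greedy algorithm early and finishing exactly, which Cygan et al.~\cite{CKW} apply to set cover. The exact step is a dynamic program like that of Betzler et al.~\cite{BGN}. This takes care of scores of order at most $m$, and our additive bound takes care of the rest.

The rounding procedure adapts algorithmic proofs of Spencer's discrepancy theorem~\cite{Spe}. Exponential weights with the heaviest constraints frozen come from Levy et al.~\cite{LRR}. The quadratic correction and the choice of direction follow Bansal et al.~\cite{BDG,BLV}. Rothvoss~\cite{Rot} earlier used discrepancy to obtain additive approximations for bin packing. On the side of hardness, amplifying a constant gap with a Hadamard matrix is an idea of Charikar et al.~\cite{CNN}. Our Proposition~\ref{p:signs} extends it to a range of scales, and is akin to the explicit covering codes of Rabani and Shpilka~\cite{RS}.

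\section{Definitions}
\subsection{Elections}
A profile $P=\langle>_1,\ldots,>_n\rangle$ lists $n\ge1$ total orders of $m\ge2$ candidates. We fix a candidate $c$ and call the others \emph{rivals}. The \emph{need} of $c$ against a rival $d$ is
\[
\delta_d=\max\bigl\{0,\ \lfloor n/2\rfloor+1-|\{i: c>_i d\}|\bigr\},
\]
and the \emph{total need} is $\delta=\sum_d\delta_d$. Candidate $c$ is a Condorcet winner when $\delta=0$. Its Dodgson score, always denoted $s$, is the least number of swaps of adjacent candidates that make $\delta=0$. Note that $\delta\le s$.

The formal definitions in~\cite{CH} let a tie count as a win, which replaces $\lfloor n/2\rfloor+1$ by $\lceil n/2\rceil$. All our results hold under either convention. The algorithm uses only the fact that $\delta_d>0$ implies that at least $n/2$ voters prefer $d$ to $c$, and our reductions produce an odd number of voters.

\subsection{Lifts}
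A \emph{slot} is a pair $(i,d)$ with $d>_i c$. A \emph{fractional lift} $x$ assigns to each slot a value $x_{id}\in[0,1]$, in such a way that $x_{id}\le x_{id'}$ whenever $d>_i d'>_i c$. Its \emph{cost} is $|x|=\sum_{i,d}x_{id}$ and its \emph{gain} against $d$ is $x(d)=\sum_i x_{id}$. It is \emph{feasible} if $x(d)\ge\delta_d$ for every rival $d$. A \emph{lift} is a fractional lift with values in $\{0,1\}$. We apply it, using $|x|$ swaps, by moving $c$ up in each ranking $i$ past the rivals $d$ with $x_{id}=1$.

It is well known that $s$ is the least cost of a feasible lift~\cite{BTT,CH}. Indeed, suppose that after some swaps the originally highest rival $d$ that $c$ has overtaken in ranking $i$ started $j$ places above $c$. Then $c$ and $d$ have changed order, and each of the $j-1$ candidates between them has changed order with $c$ or with $d$. So at least $j$ swaps were made in this ranking, and moving $c$ up $j$ places does at least as well.

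Applying a lift never increases the score of $c$, because an optimal lift, restricted to the slots that remain, is feasible in the new profile.

A \emph{block} of a fractional lift $x$ is a maximal nonempty set $B$ of slots of one voter that share a value $x_B$ strictly between $0$ and $1$. We write $d\in B$ if $B$ has a slot $(i,d)$. Let $\fr(x)$ be the sum of the nonintegral entries of $x$. It is at most $m$ times the number of blocks. For a vector $u$ indexed by the blocks, $x+u$ denotes the result of adding $u_B$ to every entry in each block $B$.

The feasible fractional lifts form a nonempty polytope, and linear programming finds a vertex $x^*$ of least cost in polynomial time. Clearly $|x^*|\le s$. Moreover, $x^*$ has fewer than $m$ blocks. Otherwise the $m-1$ equations $\sum_{B\ni d}u_B=0$ would have a nonzero solution, and for a small such solution both $x^*+u$ and $x^*-u$ would lie in the polytope. Hence
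\begin{equation}\label{e:frac}
\fr(x^*)\le\min\{s,m^2\}.
\end{equation}

\subsection{The framework}
Our rule is assembled from four procedures. Each one makes $c$ a Condorcet winner, and we call the number of swaps it makes its cost.

\textsc{Exact} finds an optimal lift by dynamic programming. For each $i$ and each integer vector $r$ with $0\le r_d\le\delta_d$, it records the cheapest lift of the first $i$ rankings that gains at least $r_d$ against every $d$. Each entry is found by trying all positions for $c$ in ranking $i$.

$\textsc{Greedy}(\ell)$ runs the rule of Covey and Homan for as long as $\delta>\ell$. That is, it repeatedly applies a lift of a single ranking that minimizes the cost per unit decrease in $\delta$. It then calls \textsc{Exact}.

\textsc{Repair} gives each rival with $\delta_d>0$ the weight $2^{\delta_d}$ and all others weight zero. It moves $c$ to the top of a ranking that has the most weight above $c$, recomputes the weights, and repeats until $\delta=0$.

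The last procedure calls a subroutine $\textsc{Thin}(x,\eps,N)$, given in Proposition~\ref{p:thin}, which reduces the number of blocks to at most $N$.

\begin{quote}\tt
Round($\lambda$), for a power of two $\lambda$ with $4\le\lambda\le\sqrt m$:
\begin{enumerate}
\item let $x=x^*$
\item for $\mu=\lambda,\lambda/2,\ldots,4$
\item \qquad let $x={}$Thin$(x,1/\mu,\mu^2)$
\item round each entry of $x$ up to an integer
\item apply $x$ to $P$ and call Repair
\end{enumerate}
\end{quote}

\section{Approximating Dodgson's scoring rule}
Our rule, which we call ``Round-and-Repair-Dodgson,'' depends on two absolute integer constants $K$ and $m_0\ge16$, fixed in the proof of Theorem~\ref{t:main}. If $m<m_0$, it runs \textsc{Exact}. Otherwise it runs $\textsc{Greedy}(8K\lceil\log_2m\rceil)$ and, for every permitted $\lambda$, $\textsc{Round}(\lambda)$, each on its own copy of $P$. It outputs the least cost found.

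We first supply \textsc{Thin}. Its parameter $\eps$ trades added cost against lost gain. The loss involves $\ln(m/N)$, where independent random rounding would give $\ln m$, and this is what makes our final bound tight.

\begin{proposition}\label{p:thin}
Let $y$ be a rational fractional lift with at most $m$ blocks, let $\eps\in(0,1/2]$ be rational, and let $N$ be an integer with $16\le N\le m$. In deterministic polynomial time one can compute a fractional lift $x=\textsc{Thin}(y,\eps,N)$ with at most $N$ blocks, whose entries are multiples of $1/(2m^6)$, such that
\[
|x|\le|y|+2\eps\fr(y)+1
\quad\text{and}\quad
x(d)\ge y(d)-\frac{20}{\eps}\ln\frac{5m}{N}\ \text{ for every rival } d.
\]
\end{proposition}

\begin{proof}
The idea is to inflate $y$ slightly, and then to measure gains through a convex function that discounts fractional entries. As the entries move toward $0$ and $1$ the discount is refunded, and the refund pays for the fluctuations in the gains.

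Let $g(\xi)=(1-\eps)\xi+\eps\xi^2$. On $[0,1]$ we have $(1-\eps)\xi\le g(\xi)\le\xi$ and $0\le g'(\xi)\le2$, and $g(1)=1$. Put
\[
Y_d(x)=y(d)-\sum_{i:\,d>_ic} g(x_{id}),\qquad \theta=\eps/20,\qquad Q=2m^6.
\]
In this proof, to \emph{round} a number is to raise it to the nearest multiple of $1/Q$. If we apply to every entry of a fractional lift a nondecreasing map of $[0,1]$ that fixes $0$ and $1$, such as rounding, we obtain a fractional lift with either the same blocks or fewer.

Start with $x_{id}$ equal to $\min\{1,(1+2\eps)y_{id}\}$, rounded. Since $(1-\eps)(1+2\eps)\ge1$, we have $Y_d(x)\le0$. Give each rival the weight $w_d=1$. The weights will always be multiples of $1/Q$, and we will maintain
\begin{equation}\label{e:inv}
e^{\theta Y_d(x)}\le w_d\le \frac{5m}N\ \text{ for all } d,
\qquad \sum_dw_d\le m.
\end{equation}

\emph{One step.} Suppose $x$ has $k$ blocks, where $N<k\le m$. For $u\in\mathbb R^k$ define
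\[
L_d(u)=\sum_{B\ni d}g'(x_B)u_B,\qquad q_d(u)=\sum_{B\ni d}u_B^2.
\]
Call $d$ \emph{heavy} if $w_d\ge4m/N$. By~\eqref{e:inv}, at most $N/4$ rivals are heavy. So the vectors $u$ that satisfy $L_d(u)=0$ for every heavy $d$, and also
\begin{equation}\label{e:sub}
\sum_dw_dL_d(u)=0,\qquad \sum_B|B|u_B=0,\qquad \sum_Bx_Bu_B=0,
\end{equation}
form a subspace of dimension at least $k-N/4-3\ge k/2$.

The quadratic form $q(u)=\sum_dw_dq_d(u)$ is diagonal and positive definite. The form $M(u)=\sum_dw_dL_d(u)^2$ is positive semidefinite, and each of its diagonal coefficients is at most four times the corresponding coefficient of $q$. Thus $M$ has trace at most $4k$ in coordinates that are orthonormal for $q$. Compute a $q$-orthogonal basis of our subspace by the Gram--Schmidt process, without normalizing. The ratios $M(u)/q(u)$ over this basis sum to at most $4k$, so some basis vector $u$ satisfies
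\begin{equation}\label{e:quad}
M(u)\le8q(u).
\end{equation}

Scale $u$ so that $\max_B|u_B|=1/m$. If $x+u$ is not a fractional lift, multiply $u$ by the largest factor in $(0,1)$ for which it is. In that case some block reaches $0$ or $1$ or merges with another, so the number of blocks falls. Let
\[
\Delta_d=Y_d(x+u)-Y_d(x)=-L_d(u)-\eps q_d(u).
\]
Replace $x$ by $x+u$, rounded, and each $w_d$ by $w_d(1+\theta\Delta_d+\theta^2\Delta_d^2)$, rounded. We repeat this step until at most $N$ blocks remain.

\emph{The number of steps.} The number of blocks never rises. In a step where it does not fall, the blocks are unchanged, and by the last equation of~\eqref{e:sub} the sum $\sum_Bx_B^2$ grows by at least $1/m^2$. This sum lies strictly between $0$ and $m$, so fewer than $m^3$ such steps occur in a row. There are therefore at most $m^4$ steps. Each consists of rational linear algebra on $\eps$ and on multiples of $1/Q$ in $[0,m]$, so the total time is polynomial.

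\emph{The invariant.} As $\sum_B|u_B|\le1$ and $0\le g'\le2$, we have $|\Delta_d|\le2$, and so $|\theta\Delta_d|\le1/20$. The lower bound on $w_d$ is preserved because $e^z\le1+z+z^2$ for $|z|\le1$, and because rounding $x$ can only decrease $Y_d$.

If $d$ is heavy then $-1\le\theta\Delta_d\le0$, so $w_d$ is multiplied by at most one. Being a multiple of $1/Q$, it does not increase even after rounding. If $d$ is not heavy, its new weight is at most $1.06\cdot4m/N+1/Q\le5m/N$.

For the sum of the weights, note that $q_d(u)\le1$, so that
\[
\Delta_d^2\le2L_d(u)^2+2\eps^2q_d(u)^2\le2L_d(u)^2+q_d(u).
\]
By the first equation of~\eqref{e:sub} and by~\eqref{e:quad},
\[
\sum_dw_d(\theta\Delta_d+\theta^2\Delta_d^2)\le(-\theta\eps+17\theta^2)\,q(u)\le0.
\]
So the sum, which starts at $m-1$, grows only through rounding, and by at most $m^4\cdot m/Q\le1$ in all. This proves~\eqref{e:inv}.

\emph{The output.} The initial inflation adds at most $2\eps\fr(y)$ to the cost. By the second equation of~\eqref{e:sub}, all other increases are due to rounding. At most $m^2$ entries are fractional at any time, so these total at most $(m^4+1)m^2/Q\le1$. Finally, $g(\xi)\le\xi$ and~\eqref{e:inv} give
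\[
y(d)-x(d)\le Y_d(x)\le\theta^{-1}\ln(5m/N).\qedhere
\]
\end{proof}

\begin{theorem}\label{t:time}
Round-and-Repair-Dodgson runs in deterministic time polynomial in $n$ and $m$.
\end{theorem}

\begin{proof}
The time taken by \textsc{Exact} is polynomial in $n$, $m$ and $\prod_d(\delta_d+1)$. When $m<m_0$, this product is at most $(n+1)^{m_0}$. When \textsc{Greedy} calls \textsc{Exact}, it is at most $2^\delta\le(2m)^{8K}$. Each round of \textsc{Greedy} or \textsc{Repair} takes polynomial time and decreases $\delta$, which is at most $nm$. What remains is one linear program and $O(\log^2m)$ calls to \textsc{Thin}.
\end{proof}

To prove the approximation bounds, we estimate the cost of each procedure in turn.

\begin{proposition}\label{p:greedy}
Let $\ell\ge1$. The cost of $\textsc{Greedy}(\ell)$ is $s$ if $\delta\le\ell$, and is at most $s(\ln(s/\ell)+2)$ otherwise.
\end{proposition}

\begin{proof}
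The first claim is immediate. For the second, consider a round that lowers the total need from $D$ to $D'$. The current profile has a feasible lift of cost at most $s$. Split it into lifts of single rankings. The decreases in total need that these would yield separately sum to at least $D$, so one of them costs at most $s/D$ per unit of decrease. The round therefore costs at most $s(D-D')/D$. This is at most $s$, and if $D'>0$ it is at most $s\ln(D/D')$.

Every round but the last ends with $D'>\ell$, and initially $D\le s$. So these rounds together cost at most $s\ln(s/\ell)$. The last round and the call to \textsc{Exact} cost at most $s$ each.
\end{proof}

\begin{proposition}\label{p:repair}
If $\delta_d\le\tau$ for every rival $d$, then \textsc{Repair} has cost $O(m(\tau+\ln m))$.
\end{proposition}

\begin{proof}
Each rival of positive weight is above $c$ in at least half of the rankings. By averaging, some ranking has at least half of the total weight above $c$. Moving $c$ to its top at least halves the weight of every rival passed, and so multiplies the total weight by at most $3/4$. The total weight starts below $m2^\tau$, and is zero once it is below one. So there are $O(\tau+\ln m)$ rounds, each of cost less than $m$.
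\end{proof}

\begin{proposition}\label{p:round}
The cost of $\textsc{Round}(\lambda)$ is at most
\[
|x^*|+O\!\left(\frac{\min\{s,m^2\}}{\lambda}+m\lambda\ln\frac{20m}{\lambda^2}+m\ln m\right).
\]
\end{proposition}

\begin{proof}
By Proposition~\ref{p:thin} and~\eqref{e:frac}, the first call to \textsc{Thin} adds at most $2\min\{s,m^2\}/\lambda+1$ to the cost of $x$. A later call with parameter $\mu$ starts with at most $4\mu^2$ blocks, so it adds at most $8\mu m+1$. These later amounts sum to $O(\lambda m)$. At most $16$ blocks survive the loop, so line~4 adds at most $16m$.

Line~4 decreases no gain. The loop decreases the gain against any one rival by at most
\[
\sum_{j\ge0}\frac{20\lambda}{2^j}\ln\frac{5\cdot4^jm}{\lambda^2}=40\lambda\ln\frac{20m}{\lambda^2}.
\]
Since $x^*$ is feasible, this bounds every need that is left when \textsc{Repair} is called. Now apply Proposition~\ref{p:repair}.
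\end{proof}

\begin{theorem}\label{t:main}
For every profile with $m\ge3$ candidates and every candidate $c$, of Dodgson score $s$, Round-and-Repair-Dodgson makes $c$ a Condorcet winner with a number of swaps that is
\begin{enumerate}
\item at most $(\ln m-\ln\ln m)\,s$, and
\item at most $s+O(\Phi(s,m))$, and in particular at most $s+O(m^{3/2})$.
\end{enumerate}
The implied constants are absolute.
\end{theorem}

\begin{proof}
By Proposition~\ref{p:round}, there is an absolute integer constant $C_1\ge1$ such that $\textsc{Round}(4)$ costs at most $C_1(s+m\ln m)$ for all $m\ge16$. Let $K=2C_1$. Choose $m_0\ge16$ so that $C_1+\frac12\ln m\le\ln m-\ln\ln m$ for all $m\ge m_0$. Since $\ln m-\ln\ln m\ge1$, both claims hold whenever the rule is exact. So we may assume that $m\ge m_0$ and $\delta>\ell$, where $\ell=8K\lceil\log_2m\rceil\ge e^2K\ln m$.

For the first claim, suppose $s\le Km$. By Proposition~\ref{p:greedy}, \textsc{Greedy} has ratio at most $\ln(Km/\ell)+2\le\ln m-\ln\ln m$. If instead $s>Km$, then $\textsc{Round}(4)$ has ratio at most $C_1+\frac12\ln m$, which suffices.

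For $s\le m$ the second claim follows from Proposition~\ref{p:greedy}. For $s>m$, put
\[
t=\min\{s/m,\,m\},\qquad \Lambda=\ln(em/t),
\]
so that $1\le\Lambda\le1+\ln m$. We show that some call to \textsc{Round} has error
\begin{equation}\label{e:err}
O\bigl(m\sqrt{t\Lambda}+m\ln m\bigr).
\end{equation}
If $t<16\Lambda$, then Proposition~\ref{p:round} with $\lambda=4$ gives error $O(m\ln m)$. Otherwise let $\lambda$ be the largest power of two not exceeding $\sqrt{t/\Lambda}$. Then $4\le\lambda\le\sqrt m$ and
\[
\ln(20m/\lambda^2)\le\ln(80\Lambda m/t)=O(\Lambda),
\]
so Proposition~\ref{p:round} gives~\eqref{e:err}.

If $s\le m\ln m$, then $t\Lambda=O(\ln^2m)$ and~\eqref{e:err} is $O(m\ln m)$. If $s>m\ln m$, then $m\sqrt{t\Lambda}=\Phi(s,m)$. In this case $t>\ln m$, and since $t\ln(em/t)$ increases on $[1,m]$, we have $t\Lambda=\Omega(\ln^2m)$. So in both cases~\eqref{e:err} is $O(\Phi(s,m))$. The same monotonicity gives $t\Lambda\le m$, whence $\Phi(s,m)=O(m^{3/2})$.
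\end{proof}

Taking the largest permitted $\lambda$ in Proposition~\ref{p:round} also shows that $s-|x^*|=O(m^{3/2})$ for $m\ge16$. This replaces the factorial bound of~\cite{McC} for this relaxation.

\section{Limits on approximating Dodgson's scoring rule}
We use three published results.

\begin{description}
\item[Set cover] (Dinur and Steurer~\cite[Corollary~1.5]{DS}, building on~\cite{Fei,Mos}; we use the gap form). Fix $\eta>0$. Given an integer $k$ and a family of polynomially many subsets of a set of $\nu$ points, it is $\NP$-hard to distinguish \emph{yes} instances, which have a cover by at most $k$ sets, from \emph{no} instances, in which every cover has more than $(1-\eta)k\ln\nu$ sets. We may assume that $1\le k\le\nu$ and that $\nu$ exceeds any given constant, since the other instances are easy.

\item[Three-dimensional matching] (Petrank~\cite{Pet}). There are constants $\Gamma$ and $\gamma>0$ with the following property. We are given three disjoint \emph{sides} of $q$ points each, and a family of triples that have one point on each side, with no point in more than $\Gamma$ triples. It is $\NP$-hard to distinguish \emph{yes} instances, which have $q$ disjoint triples, from \emph{no} instances, which have at most $(1-\gamma)q$ disjoint triples.

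\item[Expanders] (see~\cite[Lemma~2.1]{Din}). There are constants $D$ and $\zeta>0$ such that, for every $p$, one can construct in time polynomial in $p$ a $D$-regular multigraph on $p$ vertices in which at least $\zeta|X|$ edges leave each set $X$ of at most $p/2$ vertices.
\end{description}

All our reductions pass through one construction. A \emph{covering system} consists of a finite set $U$, an integer \emph{demand} $r_u\ge0$ for each $u\in U$, and two nonempty lists of subsets of $U$: the \emph{offers} $S_1,\ldots,S_N$ and the \emph{reserves} $F_1,\ldots,F_f$. Each element must lie in more than half of the reserves. A \emph{solution} is a pair $(I,J)$, where $I$ is a set of indices of offers and $J$ is a multiset of indices of reserves, such that each $u$ lies in at least $r_u$ of the chosen sets, counted with multiplicity.

\begin{proposition}\label{p:embed}
Take a covering system and integers $0\le b\le\beta$, $\pi\ge0$ and $m\ge|U|+3\beta+2$. In time polynomial in $m$, $N$, $f$, $\pi$ and $\max_ur_u$ one can construct a profile with $m$ candidates and an odd number of voters in which the Dodgson score $s$ of a candidate $c$ satisfies
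\begin{enumerate}
\item[(a)] $s\le\pi+b|I|+\sum_{i\in I}|S_i|$ for every solution of the form $(I,\emptyset)$, and
\item[(b)] $s\ge\pi+b|I|+\beta|J|+\sum_{u\in U}r_u$ for some solution $(I,J)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Give each offer the \emph{toll} $b$ and each reserve the toll $\beta$. Create a new element $u_0$ of demand $\pi$, put it in every reserve, and add $\pi$ offers $\{u_0\}$ of toll zero. Let $N'=N+\pi$ and $R=N'+1+2\max_ur_u$, where the maximum now includes $u_0$.

Create one voter for each offer and $R$ voters for each reserve. Each voter \emph{holds} the corresponding set and has the corresponding toll. If the number of voters is even, add one who holds nothing and has toll zero. The resulting number $n$ is odd, and
\[
3\le2N'+1\le n\le N'+1+Rf.
\]
An element $u$ is held by at most $N'\le(n-1)/2$ offer voters, and by at least $R(f+1)/2\ge(n-1)/2+r_u$ reserve voters. We can therefore remove $u$ from the sets of some reserve voters so that exactly $(n-1)/2+r_u$ voters hold it. Do this for every element.

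The candidates are $c$, the elements, three disjoint groups of $\beta$ \emph{blockers}, and enough dummies to make $m$ in all. Voter $i$ ranks first the elements it holds, then as many blockers from group $i\bmod3$ as its toll, then $c$, and then everyone else. The need against an element $u$ is exactly $r_u$. A blocker is above $c$ in at most $\lceil n/3\rceil\le(n-1)/2$ rankings, so all other needs are zero.

For (a), move $c$ to the top for the voters of $I$ and of the $\pi$ added offers. For (b), take an optimal lift. Let $I$ and $J$ record the voters of original offers and of reserves, respectively, in whose rankings $c$ passes an element. Then $(I,J)$ is a solution. Candidate $c$ passes every blocker above it in these rankings, and it passes elements at least $\pi+\sum_{u\in U}r_u$ times.
\end{proof}

\begin{theorem}\label{t:ratio}
Fix $\eps\in(0,1)$. Unless $\Pc=\NP$, no polynomial-time algorithm approximates the Dodgson score to within a factor of $(1-\eps)\ln m$ for all large $m$.
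\end{theorem}

\begin{proof}
Take a set cover instance for a positive rational $\eta\le\eps/5$. On a yes instance, the greedy set cover algorithm leaves at most $\nu e^{-j/k}$ points uncovered after $j$ steps, so it uses at most $k\ln(\nu/k)+2k$ sets. If $k\ge\nu^{2\eta}$ and $\nu$ is large, this is at most $(1-\eta)k\ln\nu$, and we can decide the instance directly. So assume $k<\nu^{2\eta}$.

Let $U$ be the set of points, each with demand one. The offers are the given sets, and the only reserve is $U$. Put $L=\lceil\log_2\nu\rceil$ and apply Proposition~\ref{p:embed} with
\[
b=\nu L,\qquad \beta=bkL,\qquad \pi=0,\qquad m=\nu+3\beta+2.
\]
For large $\nu$ we have $m\le\nu^{1+3\eta}$. On a yes instance, (a) gives $s\le bk(1+1/L)$. On a no instance, the solution in (b) has $J\ne\emptyset$ or $|I|>(1-\eta)k\ln\nu$, so $s\ge(1-\eta)bk\ln\nu$. For large $\nu$ the quotient of these bounds is at least
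\[
\frac{(1-\eta)\ln m}{(1+3\eta)(1+1/L)}>(1-5\eta)\ln m\ge(1-\eps)\ln m.\qedhere
\]
\end{proof}

For the additive bound we need a small, explicit family of sign vectors such that every integer vector of large support correlates well with one of them.

\begin{proposition}\label{p:signs}
There are an integer $A\ge2$ and a constant $a>0$ with the following property. For every integer $\ell\ge1$ and every power of two $p\ge1$, one can construct in time polynomial in $pA^\ell$ a set $\Sigma\subseteq\{-1,1\}^{\ell p}$ of size at most $pA^\ell$ such that
\[
\max_{\sigma\in\Sigma}\ \sigma\cdot z\ \ge\ a\,|\supp z|/\sqrt p
\qquad\text{for all } z\in\mathbb Z^{\ell p}.
\]
\end{proposition}

\begin{proof}
Index the rows $W_v$ of the Sylvester--Hadamard matrix of order $p$ by the vertices $v$ of an expander. Let $\Sigma$ consist of all vectors $(\pm W_{v_1},\ldots,\pm W_{v_\ell})$, with arbitrary signs, such that $\sum_j\dist(v,v_j)\le\ell$ for some vertex $v$. We can enumerate them by choosing $v$, the distances, walks of those lengths, and the signs. There are at most $p\binom{2\ell}{\ell}D^\ell2^\ell$ choices, so $A=8D$ will do.

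Suppose $X$ contains more than half of the vertices, and let $O_i$ be the set of vertices at distance more than $i$ from $X$. For $i\ge1$, every edge leaving $O_i$ ends in $O_{i-1}\setminus O_i$, so $|O_{i-1}|\ge(1+\zeta/D)|O_i|$. Thus the sizes $|O_i|$ decay geometrically, and for an absolute constant $C_0\ge1$,
\begin{equation}\label{e:conc}
\frac1p\sum_v\bigl(1+\dist(v,X)\bigr)^2\le C_0^2.
\end{equation}

Now let $z=(z^1,\ldots,z^\ell)\ne0$, with each $z^j\in\mathbb Z^p$, and put $\alpha_j=\|z^j\|_2$. Since the matrix has orthogonal columns, the mean of $(W_v\cdot z^j)^2$ over all $v$ is $\alpha_j^2$. Call $v$ \emph{good for} $j$ if some vertex $v'$ satisfies
\[
|W_{v'}\cdot z^j|\ge\alpha_j\bigl(1+\dist(v,v')\bigr)/C_0.
\]
At least half of the vertices are good for $j$. Otherwise, with $X$ the set of those that are not, every $v'$ would satisfy $|W_{v'}\cdot z^j|<\alpha_j(1+\dist(v',X))/C_0$, and~\eqref{e:conc} would make the mean square less than $\alpha_j^2$.

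By averaging, some vertex $v$ is good for a set of indices that carries at least half of $\sum_j\alpha_j$. Renumber so that these indices are $1,\ldots,k$, with $\alpha_1\ge\cdots\ge\alpha_k$. For $j\le k$, let $v_j$ witness that $v$ is good for $j$, and put $d_j=\dist(v,v_j)$. Let $i$ be the least index with $\sum_{j\le i}(1+d_j)\ge k$. Then $\sum_{j\le i}d_j\ge k-i$, and so
\[
\sum_{j\le i}\alpha_j(1+d_j)\ \ge\ \sum_{j\le i}\alpha_j+(k-i)\alpha_i\ \ge\ \sum_{j\le k}\alpha_j\ \ge\ \frac12\sum_{j\le\ell}\alpha_j.
\]
Consider two sign vectors. The first uses row $v_j$ in each segment $j<i$ and row $v$ elsewhere. It lies in $\Sigma$ because $\sum_{j<i}d_j<k\le\ell$. The second uses row $v_i$ in every segment, and so also lies in $\Sigma$. In both, choose the signs so that every segment contributes nonnegatively to the inner product with $z$. The two inner products then sum to at least $\sum_{j\le i}\alpha_j(1+d_j)/C_0$, so one of them is at least $\sum_{j\le\ell}\alpha_j/(4C_0)$. Finally,
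\[
\alpha_j\ge\sqrt{|\supp z^j|}\ge|\supp z^j|/\sqrt p,
\]
so we may take $a=1/(4C_0)$.
\end{proof}

\begin{theorem}\label{t:additive}
For every $\alpha\ge1$ there is a $\kappa>0$ such that the following holds. Let $T(m)$ be an integer-valued function, computable in time polynomial in $m$, with $m^{1/\alpha}\le T(m)\le m^\alpha$ for all large $m$. Given a profile with $m$ candidates and a candidate of Dodgson score $s$, it is $\NP$-hard to distinguish
\[
s\le T(m)\qquad\text{from}\qquad s\ge T(m)+\kappa\,\Phi(T(m),m).
\]
In particular, taking $T(m)=m^2$, no polynomial-time algorithm has additive error $o(m^{3/2})$ unless $\Pc=\NP$.
\end{theorem}

\begin{proof}
Take a set cover instance for $\eta=1/2$. The question whether it has a cover by $k$ sets is in $\NP$, so Petrank's theorem converts it to a matching instance with the same answer and with $q\le\nu^{O(1)}$. Let $m$ be a power of $\nu$, with an exponent depending only on $\alpha$, such that
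\[
q\le\sqrt m\qquad\text{and}\qquad m^{1/\alpha}\ge8\nu^3.
\]
We assume throughout that $\nu$ is large. Write $T=T(m)$ and $\beta=\lfloor m/4\rfloor$. The condition on $m$ in Proposition~\ref{p:embed} holds whenever $|U|\le m/8$. Which of the two instances we use depends on $T$.

\medskip\noindent\emph{Case 1: $T\le m\ln m$.}
Let $T'=\min\{T,m\}\ge8\nu^3$, and note that $\Phi(T,m)=O(T'\ln m)$. Put $h=\lfloor\log_4\nu\rfloor$. The elements of $U$ are the pairs $(v,X)$, where $v$ is a point of the set cover instance and $X$ is an $h$-element subset of $\{1,\ldots,2h-1\}$. Thus $|U|\le\nu^2\le m/8$. All demands are one. Each given set $S$ yields the offer $\{(v,X):v\in S\}$. For $1\le j\le2h-1$ there is a reserve $\{(v,X):j\in X\}$, so each element lies in $h$ of the $2h-1$ reserves. Apply Proposition~\ref{p:embed} with $\pi=T-T'$ and $b=\lfloor T'/(4k)\rfloor$, noting that
\[
\nu^2\le T'/(8k)\le b\le\beta.
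\]

On a yes instance, (a) gives $s\le\pi+k(b+\nu^2)\le T$. On a no instance, let $(I,J)$ be as in (b). If $|J|<h$, then some $X$ avoids $J$. The elements $(v,X)$ are then covered by offers alone, so $|I|>\frac12k\ln\nu$. Hence
\[
s-T\ \ge\ \min\{\beta h,\ \tfrac12bk\ln\nu\}-T'\ =\ \Omega(T'\ln\nu).
\]
This is $\Omega(\Phi(T,m))$, with a constant that depends only on $\alpha$.

\medskip\noindent\emph{Case 2: $T>m\ln m$.}
Let $t=\min\{T/m,m\}$ and $\Lambda=\ln(em/t)$. Then $\Phi(T,m)=m\sqrt{t\Lambda}$ and $1\le\Lambda\le\ln m<t$. Put $\rho=1/(600A^2)$ and choose an integer $\ell$ with $\rho\Lambda\le\ell\le\rho\Lambda+2$. For large $m$ we have $\ell\le2\rho t$, so there is a power of two $p$ for which $h=\ell p$ satisfies
\[
\rho t<h\le2\rho t.
\]
Let $\Sigma\subseteq\{-1,1\}^h$ be given by Proposition~\ref{p:signs}.

Take $\lceil h/q\rceil$ disjoint copies of the matching instance. Each side now has $q'$ points, where $h\le q'\le h+q$. Split each side into $G=\lceil q'/h\rceil$ \emph{groups} of at most $h$ points, so that $q'\le Gh\le2q'$. A triple has at most one point in any group. Identify the points of each group $H$ with the first $|H|$ of the $h$ coordinates, and for $\sigma\in\Sigma$ let $H_\sigma$ be the set of points of $H$ at which $\sigma$ is $-1$.

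The elements of $U$ are the pairs $(H,\sigma)$, and the demand of $(H,\sigma)$ is $|H_\sigma|$. Each triple yields the offer consisting of all $(H,\sigma)$ such that the triple meets $H_\sigma$. The only reserve is $U$. Since $\rho\ln A\le1/4$, we have $A^\ell\le A^2(em/t)^{1/4}$. Therefore
\begin{align*}
|U|\le3GhA^\ell&\le6(2\rho t+\sqrt m)\,A^2(em/t)^{1/4}\\
&\le12e\rho A^2m+O(m^{3/4})\le m/8.
\end{align*}
Let $b=\lfloor\beta/(2G)\rfloor$. As $G=O(\sqrt m)$, we have $b\ge\beta/(4G)$, and so
\begin{equation}\label{e:toll}
\beta h/8\le bq'\le\beta h/2.
\end{equation}
Apply Proposition~\ref{p:embed} with $\pi=T-bq'-\sum_ur_u$. This is nonnegative, because $bq'+\sum_ur_u\le\beta h/2+|U|h\le mh\le T$.

On a yes instance, let $I$ be a set of $q'$ disjoint triples. Every element $u$ lies in exactly $r_u$ of the corresponding offers, so (a) gives $s\le\pi+bq'+\sum_ur_u=T$.

On a no instance, let $(I,J)$ be as in (b). Since $\beta\ge2bG$,
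\begin{equation}\label{e:excess}
s-T\ \ge\ b(|I|-q')+\beta|J|\ \ge\ b\bigl(|I|-q'+2G|J|\bigr).
\end{equation}
For each point $v$, let $z_v$ be the number of triples of $I$ that contain $v$, minus one. Then $\sum_vz_v=3(|I|-q')$.

We claim that $z$ has large support. Suppose it is nonzero at exactly $j$ points of one copy of the instance. In that copy, at least $q-j$ triples belong to $I$, and at most $\Gamma j$ of them meet the support. The others are pairwise disjoint, so $q-(\Gamma+1)j\le(1-\gamma)q$. Summing over the copies gives
\[
|\supp z|\ge\gamma q'/(\Gamma+1).
\]

Let $z_H\in\mathbb Z^h$ be the restriction of $z$ to the group $H$, padded with zeros. The demand of $(H,\sigma)$ is met, which means that $\sum_{v\in H_\sigma}z_v+|J|\ge0$. So for every $\sigma\in\Sigma$,
\[
\sigma\cdot z_H=\sum_{v\in H}z_v-2\sum_{v\in H_\sigma}z_v\ \le\ \sum_{v\in H}z_v+2|J|.
\]
For each of the $3G$ groups choose the $\sigma$ provided by Proposition~\ref{p:signs}, and add these inequalities. We obtain
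\[
\frac{a\gamma q'}{(\Gamma+1)\sqrt p}\ \le\ 3\bigl(|I|-q'+2G|J|\bigr).
\]
With~\eqref{e:toll} and~\eqref{e:excess}, this gives $s-T=\Omega(mh/\sqrt p)$. Finally, $h/\sqrt p=\sqrt{h\ell}\ge\rho\sqrt{t\Lambda}$, so $s-T=\Omega(\Phi(T,m))$.

\medskip
In both cases all parameters passed to Proposition~\ref{p:embed} are polynomial in $m$, so the reduction runs in polynomial time.
\end{proof}

\section{Conclusion}
Covey and Homan asked for the best polynomial-time approximation of the Dodgson score, assuming $\Pc\ne\NP$. Under that assumption, the best ratio is $(1-o(1))\ln m$ and the best additive error is $\Theta(m^{3/2})$. At efficiently computable scales of the score between two fixed positive powers of $m$, the best error is $\Theta(\Phi(s,m))$. One deterministic rule attains all three bounds.

Some questions remain. Our lower bound on the ratio does not reach the second-order term. Can more than a constant multiple of $\ln\ln m$ be saved? Our additive lower bound does not cover scores of size $m^{o(1)}$, and it cannot cover all of them, since scores of size $O(\log m)$ can be computed exactly. What is the best error in between?

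Finally, we have made no attempt to optimize the running time or the constants, and we do not claim that our rule has properties such as monotonicity. It would be interesting to know whether a rule as easy to explain to voters as the greedy one can have additive error $O(m^{3/2})$.

\begin{thebibliography}{CKKP14}

\bibitem[BDG16]{BDG} N. Bansal, D. Dadush, and S. Garg. An algorithm for Koml\'os conjecture matching Banaszczyk's bound. In \emph{Proc.\ FOCS}, 2016.

\bibitem[BGN10]{BGN} N. Betzler, J. Guo, and R. Niedermeier. Parameterized computational complexity of Dodgson and Young elections. \emph{Information and Computation}, 208, 2010.

\bibitem[BLV22]{BLV} N. Bansal, A. Laddha, and S. Vempala. A unified approach to discrepancy minimization. arXiv:2205.01023, 2022.

\bibitem[BTT89]{BTT} J. Bartholdi III, C. Tovey, and M. Trick. Voting schemes for which it can be difficult to tell who won the election. \emph{Social Choice and Welfare}, 6, 1989.

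\bibitem[CCF$^+$12]{CCF} I. Caragiannis, J. Covey, M. Feldman, C. Homan, C. Kaklamanis, N. Karanikolas, A. Procaccia, and J. Rosenschein. On the approximability of Dodgson and Young elections. \emph{Artificial Intelligence}, 187--188:31--51, 2012.

\bibitem[CH08]{CH} J. Covey and C. Homan. Efficient, deterministic voting rules that approximate Dodgson and Young scores. arXiv:0804.1421, 2008.

\bibitem[CKKP14]{CKKP} I. Caragiannis, C. Kaklamanis, N. Karanikolas, and A. Procaccia. Socially desirable approximations for Dodgson's voting rule. \emph{ACM Transactions on Algorithms}, 10, 2014.

\bibitem[CKW09]{CKW} M. Cygan, \L. Kowalik, and M. Wykurz. Exponential-time approximation of weighted set cover. \emph{Information Processing Letters}, 109, 2009.

\bibitem[CNN11]{CNN} M. Charikar, A. Newman, and A. Nikolov. Tight hardness results for minimizing discrepancy. In \emph{Proc.\ SODA}, 2011.

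\bibitem[Din07]{Din} I. Dinur. The PCP theorem by gap amplification. \emph{Journal of the ACM}, 54, 2007.

\bibitem[DS14]{DS} I. Dinur and D. Steurer. Analytical approach to parallel repetition. In \emph{Proc.\ STOC}, 2014. arXiv:1305.1979.

\bibitem[Fei98]{Fei} U. Feige. A threshold of $\ln n$ for approximating set cover. \emph{Journal of the ACM}, 45, 1998.

\bibitem[FMS19]{FMS} P. Faliszewski, P. Manurangsi, and K. Sornat. Approximation and hardness of shift-bribery. In \emph{Proc.\ AAAI}, 2019. arXiv:1908.10562.

\bibitem[HHR97]{HHR} E. Hemaspaandra, L. Hemaspaandra, and J. Rothe. Exact analysis of Dodgson elections: Lewis Carroll's 1876 voting system is complete for parallel access to NP. \emph{Journal of the ACM}, 44, 1997.

\bibitem[LRR17]{LRR} A. Levy, H. Ramadas, and T. Rothvoss. Deterministic discrepancy minimization via the multiplicative weight update method. In \emph{Proc.\ IPCO}, 2017. arXiv:1611.08752.

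\bibitem[McC10]{McC} J. McCabe-Dansted. Dodgson's rule approximations and absurdity. arXiv:1008.1501, 2010.

\bibitem[Mos15]{Mos} D. Moshkovitz. The projection games conjecture and the NP-hardness of $\ln n$-approximating set-cover. \emph{Theory of Computing}, 11, 2015.

\bibitem[Pet94]{Pet} E. Petrank. The hardness of approximation: Gap location. \emph{Computational Complexity}, 4:133--157, 1994.

\bibitem[Rot13]{Rot} T. Rothvoss. Approximating bin packing within $O(\log\mathrm{OPT}\cdot\log\log\mathrm{OPT})$ bins. In \emph{Proc.\ FOCS}, 2013.

\bibitem[RS10]{RS} Y. Rabani and A. Shpilka. Explicit construction of a small $\epsilon$-net for linear threshold functions. \emph{SIAM Journal on Computing}, 39, 2010.

\bibitem[Spe85]{Spe} J. Spencer. Six standard deviations suffice. \emph{Transactions of the American Mathematical Society}, 289:679--706, 1985.

\end{thebibliography}
\end{document}
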